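# A κ²r log n Sample Barrier for Symmetric Hankel Projected Gradient Descent via Conservation of Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Hankel Projected Gradient Descent (SHGD), due to Li, Cui and Zhang, recovers a length-$n$ sum of $r$ sinusoids by fitting $ZZ^T$ to its Hankel matrix. Its guarantee asks for $O(\mu^2\kappa^4r^2\log n)$ samples, where $\mu$ is the incoherence and $\kappa$ the condition number. We determine how far the dependence on $\kappa$, $r$ and $n$ can be lowered. For large $n\equiv3\pmod 4$, ranks $r\le n^c$ divisible by four, and $\kappa$ above a constant, we construct real, undamped, separated signals with $\mu=1$ on which SHGD fails with probability at least $0.99$ when it is initialized from $c\kappa^2r\log n$ samples. In exact arithmetic the failure is permanent, whatever step sizes and further data are used. Conversely, with sample splitting, $O(\mu\kappa^2r\log n)$ initial samples and $O(\mu\kappa r\log n)$ fresh samples per step give linear convergence for every $\mu$-incoherent signal. For bounded $\mu$, the two bounds on the initial batch match up to constants.

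## I. Introduction

This paper concerns the number of samples that a factored gradient method needs for spectral compressed sensing. The unknown signal $x\in\mathbb C^n$ has entries
$$x_a=\sum_{l=1}^r b_l\,e^{(2\pi \mathrm i f_l-\tau_l)a},\qquad a=0,\dots,n-1,$$
and is observed at random indices. For $n=2d-1$, its $d\times d$ Hankel matrix $M=(x_{i+j})$ is complex symmetric, and we assume that it has rank $r$. Li, Cui and Zhang [1] therefore write $M=ZZ^T$. Their algorithm, SHGD, runs projected gradient descent on the single factor $Z\in\mathbb C^{d\times r}$ from a spectral initialization, with a fresh batch of samples at each step.

### A. Motivation and Contributions

The guarantee for SHGD is polynomial in the condition number $\kappa$ of $M$, whereas convex recovery [2] is insensitive to the amplitudes $b_l$. This might be a weakness of the proof, since gradient descent could repair a poor initialization. We show that part of the dependence belongs to the algorithm. There are two contributions.

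**1) A lower bound.** On real data, SHGD cannot increase the number of positive eigenvalues of $ZZ^T$. We construct signals for which $M$ has inertia $(r/2+1,\,r/2-1)$, while an initialization from $c\kappa^2r\log n$ samples typically has inertia $(r/2,\,r/2)$. SHGD then stays away from $M$ forever. The construction needs large $n\equiv3\pmod4$, $4\mid r$, $r\le n^c$, and $\kappa$ above a constant.

**2) A matching upper bound.** With sample splitting, an initial batch of order $\mu\kappa^2r\log n$ suffices for every $\mu$-incoherent signal, real or complex.

Up to constants, the batch sizes compare as follows.

| | Initial batch | Each later batch |
|---|---|---|
| Sufficient, [1] | $\mu\kappa^4r^2\log n$ | $\mu^2\kappa^2r^2\log n$ |
| Sufficient, Theorem 2 | $\mu\kappa^2r\log n$ | $\mu\kappa r\log n$ |
| Insufficient, Theorem 1 ($\mu=1$) | $c\,\kappa^2r\log n$ | any size |

### B. Related work

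For random entries, the convex method EMaC needs $O(\mu r\log^4n)$ samples [2]. Among fast nonconvex methods, PGD needs $O(\mu^2\kappa^2r^2\log n)$ [3], FIHT needs $O(\mu\kappa^6r^2\log^2n)$ [4], and HSNLD needs $O(\mu^2\kappa^4r^2\log n)$ per step [5]. Wu, Cai, Xu and Yang [6] recently obtained $O(\kappa^2r\log r\log^2n)$ for FIHT, using Gaussian measurements in place of entries.

For unstructured matrix sensing, Stöger and Zhu [7] proved a bound linear in $r$ and quadratic in $\kappa$, and asked whether the factor involving $\kappa$ is necessary. We answer the corresponding question for SHGD. The closest lower bound we know is due to Cai, Lu and You [8]. They show that in unstructured matrix completion the spectral estimator needs a sampling rate of order $\mu\kappa^2r/n$ to reach a prescribed neighborhood of the truth. Our bound concerns every later iterate, and it includes the logarithm.

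Several ingredients have precedents. Razin and Cohen [9] use a conserved determinant sign as an obstruction in matrix factorization. Meckes [10] found the order of the norm of random Toeplitz and Hankel matrices, and Sen and Virág [11] analyzed the top Toeplitz eigenvalue through the sparse peaks of the symbol. Our row-wise moment argument follows an idea used by Jain and Netrapalli [12]. The near conservation of balance is adapted from Du, Hu and Lee [13].

**Notations.** We write $[n]=\{0,\dots,n-1\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$ denote the spectral or Euclidean norm, the Frobenius norm, the largest row norm and the largest modulus. The $j$-th largest eigenvalue is $\lambda_j(\cdot)$. Inertia means the numbers of positive and of negative eigenvalues. The letters $c,C$ denote positive absolute constants that may change from line to line.

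## II. Problem formulation

Let $n=2d-1\ge3$. Let $A_a$ be the $d\times d$ matrix with ones where $i+j=a$ and zeros elsewhere, and let $w_a$ be its number of ones. Define
$$\mathcal Hx=\sum_ax_aA_a,\qquad \mathrm{av}_a(E)=\frac1{w_a}\sum_{i+j=a}E_{ij}.$$
A *batch* is a list $\Omega=(a_1,\dots,a_m)$ of indices. As in the analysis of [1], a random batch is drawn uniformly from $[n]$ with replacement. The loss of [1] is
$$f_\Omega(Z)=\frac n{4m}\sum_{j=1}^mw_{a_j}\big|\mathrm{av}_{a_j}(ZZ^T)-x_{a_j}\big|^2+\frac14\big\|ZZ^T-\mathcal H\,\mathrm{av}(ZZ^T)\big\|_F^2 .$$
With $M=\mathcal Hx$ and $E=ZZ^T-M$, its gradient is
$$\nabla f_\Omega(Z)=(E+\mathcal R_\Omega E)\bar Z,\qquad \mathcal R_\Omega E=\frac nm\sum_{j=1}^m\mathrm{av}_{a_j}(E)A_{a_j}-\mathcal H\,\mathrm{av}(E).\tag{1}$$

## III. Definitions and algorithms

### A. Definitions

Let $M=U\Sigma U^T$ be a compact Takagi factorization with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and $Z_\star=U\Sigma^{1/2}$.

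**Definition 1** ([1]). The matrix $M$ is $\mu$-incoherent if $\|U\|_{2,\infty}\le\rho:=\sqrt{2\mu r/n}$.

The distance used in [1] is
$$\mathrm{dist}_P^2(Z,Z_\star)=\inf_{P\text{ invertible}}\ \|Z-Z_\star P\|_F^2+\|Z-Z_\star P^{-T}\|_F^2 .$$

### B. Algorithms

**Algorithm 1 (SHGD [1]).**

1. Compute the rank-$r$ Takagi truncation $M^0=U_0\Sigma_0U_0^T$ of the observed matrix $M+\mathcal R_{\Omega_0}M$. Put $\tilde Z_0=U_0\Sigma_0^{1/2}$.
2. Choose $\sigma\ge\|M^0\|$, and let $\mathcal P_{\mathcal C}$ be the projection onto $\mathcal C=\{Z:\|Z\|_{2,\infty}\le\rho\sqrt{2\sigma}\}$. Put $Z_0=\mathcal P_{\mathcal C}(\tilde Z_0)$.
3. For $k\ge0$, put $Z_{k+1}=\mathcal P_{\mathcal C}\big(Z_k-\eta\nabla f_{\Omega_{k+1}}(Z_k)\big)$.

The signal estimate is $x^k=\mathrm{av}(Z_kZ_k^T)$. *Sample splitting* means that the random batches $\Omega_0,\Omega_1,\dots$ are independent.

## IV. Theoretical results and Analysis

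We first describe the obstruction and the difficulty in triggering it. We then state the two theorems, give the lemmas behind them, and prove them.

### A. Theoretical challenges

A lower bound for the whole trajectory needs an initial error that no later step can correct. The factorization $ZZ^T$ provides one.

**Lemma 1 (Conservation of inertia).** *Let $x$ be real. Suppose that $M^0$ is real, has rank $r$, and has fewer positive eigenvalues than $M$. Then, for all later batches, real step sizes and projection radii,*
$$\|Z_kZ_k^T-M\|\ge\sigma_r,\qquad \mathrm{dist}_P(Z_k,Z_\star)\ge\sqrt{2\sigma_r}\qquad\text{for all }k\ge0.\tag{2}$$

*Proof.* Let $M^0$ have $s$ positive eigenvalues. Its spectral decomposition gives a factor $Z'=[Z_+,\mathrm iZ_-]$ with real blocks of widths $s$ and $r-s$. Both $Z'$ and $\tilde Z_0$ satisfy $ZZ^T=M^0$ and $ZZ^H=((M^0)^2)^{1/2}$. Hence $\tilde Z_0=Z'R$ with $RR^H=RR^T=I$, so $R$ is real orthogonal.

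Let $\mathcal Z$ be the real vector space of all matrices $[Z_+,\mathrm iZ_-]R$ with real blocks of these widths. It is closed under conjugation and under left multiplication by real matrices. On it, $ZZ^T=Z_+Z_+^T-Z_-Z_-^T$ is real. By (1), gradient steps preserve $\mathcal Z$. The projection rescales rows by real numbers, so it preserves $\mathcal Z$ too.

For $Z\in\mathcal Z$, a dimension count gives a real unit vector $y$ in the positive eigenspace of $M$ with $Z_+^Ty=0$. Then $y^TMy\ge\sigma_r$, and $Z^Ty=\mathrm ib$ with $b$ real. Thus $y^TZZ^Ty\le0$, which gives the first bound.

For invertible $P$, put $p=(Z_\star P)^Ty$ and $q=(Z_\star P^{-T})^Ty$, so that $p^Tq=y^TMy$. The second bound follows from
$$\|p-\mathrm ib\|^2+\|q-\mathrm ib\|^2\ge\tfrac12\|p+\bar q\|^2\ge2\,\mathrm{Re}\,p^Tq\ge2\sigma_r.\qquad\square$$

**Example 1.** Let $d$ be even, let $r<d$ be a multiple of four, and let $\kappa\ge1$. Put $h=r/2-1$. There is a polynomial $q(z)=\sum_{l=1}^h\pm z^l$ with $c\sqrt h\le|q(z)|\le C\sqrt h$ on $|z|=1$. This is trivial for $h=1$, and for $h\ge3$ it is the theorem of [14]. Define
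$$x_a=\frac1{\sqrt h}\Big(2\,\mathrm{Re}\big[e^{\mathrm i\phi}q(e^{2\pi\mathrm ia/d})\big]+\frac{1+(-1)^a}{\kappa}\Big).$$
The integral $\int_0^{2\pi}|\cos\phi+t|^{-1/4}d\phi$ is bounded uniformly in real $t$. By averaging, we can fix $\phi$ so that $\sum_a|x_a|^{-1/4}\le Cn$. Then
$$\|x\|_\infty\le C,\qquad \#\{a:|x_a|\le t\}\le Ct^{1/4}n\quad(t>0).\tag{3}$$
The frequencies $\pm l/d$, $0$ and $1/2$ are distinct multiples of $1/d$, so their Vandermonde vectors are orthogonal. Hence $M$ is $1$-incoherent. Each of the $h$ conjugate pairs contributes the eigenvalues $\pm\sigma_1$, where $\sigma_1=d/\sqrt h$. The two weak components each contribute $+\sigma_1/\kappa$. The inertia of $M$ is therefore $(h+2,h)$.

When the sampling noise dominates the weak components, the initialization keeps two noise eigenvalues in their place. We must prove that these two have opposite signs. Norm bounds cannot decide this, and we need the order of the eigenvalues at both edges of a random Hankel matrix.

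The upper bound has a different difficulty. With a sample size linear in $r$, the initial error is small in spectral norm but need not be small in Frobenius norm. The contraction argument of [1] then does not apply.

### B. Main results

**Theorem 1 (Lower bound).** *There are absolute constants $c,C,C'>0$ with the following property. Let $n\ge C'$ with $n\equiv3\pmod4$, let $4\le r\le n^c$ be divisible by four, and let $x$ be the signal of Example 1. Suppose that the random initial batch has size $m$, where*
$$C'r\log n\le m\le c\,\kappa^2r\log n.\tag{4}$$
*Then, with probability at least $1-C\sqrt{(\log n)/m}-n^{-c}\ge0.99$, the iterates of Algorithm 1 satisfy (2). This holds simultaneously for all later batches, step sizes and projection radii.*

**Theorem 2 (Upper bound).** *Let $M$ be $\mu$-incoherent. Let $\eta=\eta'/\sigma_1$ with $0<\eta'\le1/10$, and put $\gamma=1-\eta'/(4\kappa)$. Run Algorithm 1 with sample splitting and*
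$$|\Omega_0|\ge C\mu\kappa^2r\log n,\qquad|\Omega_k|\ge C\mu\kappa r\log n\quad(1\le k\le K).$$
*With probability at least $1-(K+1)n^{-10}$, for all $k\le K$,*
$$\|Z_kZ_k^T-M\|\le\gamma^k\sigma_r,\qquad \|x^k-x\|_\infty\le\frac{2\mu r}n\gamma^k\sigma_r,\qquad \mathrm{dist}_P(Z_k,Z_\star)\le\gamma^k\sqrt{r\sigma_r}.$$

**Remark 1.** With $\eta'=1/10$, Theorem 2 reaches spectral error $\varepsilon\sigma_r$, for $\varepsilon\le1/2$, from $O(\mu\kappa^2r\log n\log(1/\varepsilon))$ samples in total. The range (4) is nonempty once $\kappa$ exceeds a constant. For the parameters of Theorem 1, any guarantee that holds whenever $|\Omega_0|\ge m_*$ must then have $m_*\ge c\kappa^2r\log n$. Thus, for bounded $\mu$ and fixed accuracy, the total is also of optimal order for such guarantees.

**Remark 2.** Theorem 1 allows $\Omega_k=\Omega_0$, as in the experiments of [1]. It also allows every later batch to contain the whole signal. Momentum and the preconditioner $(Z^T\bar Z)^{-1}$ preserve the space $\mathcal Z$, so they do not help either. The barrier is algorithmic, since EMaC recovers the same signal from $O(r\log^4n)$ samples for every $\kappa$ [2].

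**Remark 3.** On the event of Theorem 1, the averaged signal is also wrong at any limit. Suppose that the step size $\eta>0$ and the radius are constant, that $Z_k\to Z$, and that $\mathrm{av}(ZZ^T)=x$. Then $\mathrm{av}(E)=0$, so $Z=\mathcal P_{\mathcal C}(Z-\eta E\bar Z)$ and $\langle E,M\rangle=0$. Since $0\in\mathcal C$, we get $0\ge\mathrm{Re}\langle E\bar Z,Z\rangle=\|E\|_F^2$. This contradicts (2).

**Remark 4.** Theorem 1 concerns exact arithmetic, or implementations that store the real blocks $Z_\pm$. It says nothing about runs that leave $\mathcal Z$ through complex rounding errors or deliberate perturbation.

### C. Analytical framework

For a random batch of size $m$, put
$$X_j=x_{a_j}A_{a_j}-M/n,\qquad\Delta=\sum_{j=1}^mX_j=\frac mn\mathcal R_\Omega M.$$
The main step of the lower bound shows that the two extreme eigenvalues of $\Delta$ are nearly opposite, and that each is separated from the next.

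**Lemma 2 (Edges of the noise).** *Let $x$ be as in Example 1, with $n$ large, $r\le n^c$ and $m\ge C\log n$. Put $\lambda=\|\Delta\|$, and let $\Pi$ be the spectral projector of $\Delta$ for eigenvalues of modulus at least $\lambda/2$. There is $\tau=n^{-c}$ such that, with probability at least $1-C\sqrt{(\log n)/m}-n^{-c}$, the following hold for both signs:*

1. $c\sqrt{m\log n}\le\lambda\le C\sqrt{m\log n}$;
2. $\lambda_1(\pm\Delta)\ge(1-\tau)\lambda$;
3. $\lambda_2(\pm\Delta)\le(1-10\tau)\lambda$;
4. $\|\Pi U\|\le\tau$.

*Proof.* See Appendix B.

For the upper bound we use the norms
$$\|Y\|_\rho=\max\{\|Y\|,\rho^{-1}\|Y\|_{2,\infty}\},\qquad \|E\|_{\rho\rho}=\max\{\|E\|_\rho,\|E^T\|_\rho,\rho^{-2}\|E\|_\infty\}.$$
With $P_\perp=I-UU^H$, they satisfy
$$\|U\|_\rho\le1,\quad\|YB\|_\rho\le\|Y\|_\rho\|B\|,\quad\|P_\perp Y\|_\rho\le2\|Y\|_\rho,\quad\|YY'^T\|_{\rho\rho}\le\|Y\|_\rho\|Y'\|_\rho .$$
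To a factor $Z$ we attach
$$B=U^HZ,\quad Y=P_\perp Z,\quad D=BB^T-\Sigma,\quad F=YB^T,\quad G=\bar BB^T .$$
The error then decomposes as
$$E=UDU^T+FU^T+UF^T+YY^T.\tag{5}$$

**Lemma 3 (Initialization).** *Let $M$ be $\mu$-incoherent, let $0<\epsilon<1$, and let $|\Omega_0|\ge C\epsilon^{-2}\mu\kappa^2r\log n$. With probability at least $1-n^{-10}$, we have $\|M^0\|\ge0.9\sigma_1$, and $\tilde Z_0$ satisfies*
$$\|D\|,\ \|F\|_\rho\le\epsilon\sigma_r/4,\qquad\|Y\|_\rho\le\epsilon\sqrt{\sigma_r}.\tag{6}$$

*Proof.* See Appendix C.

**Lemma 4 (Contraction).** *Let $M,\eta,\gamma$ be as in Theorem 2. Let $\epsilon$ be a small enough absolute constant, and put $\epsilon_k=\epsilon\gamma^k$. Suppose that $Z_0$ satisfies (6) and that $Z_0^HZ_0$ is real. Iterate without projection, using fresh batches of size at least $C\epsilon^{-2}\mu\kappa r\log n$. With probability at least $1-Kn^{-10}$, for all $k\le K$,*
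$$\|D_k\|,\ \|F_k\|_\rho\le\epsilon_k\sigma_r,\qquad\|Y_k\|_\rho\le2\epsilon_k\sqrt{\sigma_r},\qquad\tfrac12\sigma_rI\preceq G_k\preceq\tfrac32\sigma_1I.\tag{7}$$

*Proof.* See Appendix D.

### D. Proof of Theorem 1

Work on the event of Lemma 2. The matrix that is truncated is a positive multiple of $\widehat M=\frac mnM+\Delta$. Write $\frac mnM=S+W$, where $S$ carries the $2h$ strong eigenvalues and $W$ the two weak ones. Since $\frac mn\sigma_1$ has order $m/\sqrt r$, suitable constants in (4) give
$$\|S\|\ge2\lambda,\qquad\|W\|\le\lambda/4 .$$

*At most $h+1$ eigenvalues of each sign are large.* By item 4, $W$ is within $\tau\lambda/2$ of $W'=(I-\Pi)W(I-\Pi)$. The matrix $\Delta+W'$ commutes with $\Pi$. It equals $\Delta$ on the range of $\Pi$ and has norm at most $3\lambda/4$ on the kernel. Since $\lambda_{h+1}(\pm S)=0$, Weyl's inequality and item 3 give
$$\lambda_{h+2}(\pm\widehat M)\le\lambda_2(\pm(\Delta+W))<(1-9\tau)\lambda.\tag{8}$$

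*At least $h+1$ eigenvalues of each sign are large.* Fix a sign, and let $y$ be a real unit top eigenvector of $\pm\Delta$. By items 2 and 4, its normalized projection $y'$ onto $\ker M$ satisfies $\|y'-y\|\le2\tau$. Let $v$ be any real unit vector in the $h$-dimensional positive eigenspace of $\pm S$. Then
$$\pm v^T\widehat Mv\ge\lambda,\qquad\pm y'^T\widehat My'\ge(1-5\tau)\lambda,\qquad|v^T\widehat My'|=|v^T\Delta y'|\le3\tau\lambda .$$
The min-max principle gives
$$\lambda_{h+1}(\pm\widehat M)\ge(1-8\tau)\lambda.\tag{9}$$

By (8) and (9), the rank-$r$ truncation is unique and real, and it has inertia $(h+1,h+1)$. Since $M$ has $h+2$ positive eigenvalues, Lemma 1 applies. Enlarging $C'$ makes the probability at least $0.99$. $\square$

### E. Proof of Theorem 2

Since $\tilde Z_0^H\tilde Z_0=\Sigma_0$ is real, Lemmas 3 and 4 give (7) for the unprojected iterates started at $\tilde Z_0$. These iterates satisfy
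$$\|Z_k\|_{2,\infty}\le\rho\big(\|B_k\|+\|Y_k\|_\rho\big)\le\rho\sqrt{1.8\sigma_1}\le\rho\sqrt{2\sigma}.$$
The projection is therefore never active, and they are the iterates of SHGD.

By (5), $\|E_k\|_{\rho\rho}\le4\epsilon_k\sigma_r$, which gives the first two bounds. For the third, take $P=\Sigma^{-1/2}B_k$. Then
$$Z_k-Z_\star P=Y_k,\qquad Z_k-Z_\star P^{-T}=Y_k+UD_kB_k^{-T}.$$
Both matrices have $r$ columns and spectral norm at most $4\epsilon_k\sqrt{\sigma_r}$. $\square$

## V. Conclusions

For bounded incoherence and the parameters of Theorem 1, the worst-case initial sample requirement of SHGD with sample splitting has order $\kappa^2r\log n$. The bound of [1] can thus be improved by a factor $\kappa^2r$ and no further. The remaining factor $\kappa^2$ is the cost of finding the correct inertia with one spectral step. We have not shown that the factor $\mu$ is needed jointly with the others, or that Theorem 2 holds without sample splitting.

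## Appendix A. Supporting lemmas

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\hat v(\theta)=\sum_jv_je^{2\pi\mathrm ij\theta}$. Besides textbook concentration inequalities, we use five published results.

**(F1) Talagrand–Bousquet inequality [15].** Let $\xi_j$ be independent centered vectors with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le V$. Suppose $\sum_j\mathbb E|\langle u,\xi_j\rangle|^2\le v$ for all unit $u$. Then $\|\sum_j\xi_j\|\le C(\sqrt V+\sqrt{vt}+bt)$ with probability at least $1-e^{-t}$.

**(F2) Sudakov minoration for random signs [16].** Suppose that $J$ real vectors $t$ are pairwise at distance at least $a$ and satisfy $\|t\|_\infty\le b$. For independent uniform signs $s_j$, we have $\mathbb E\max_t\sum_js_jt_j\ge c\min\{a\sqrt{\log J},a^2/b\}$.

**(F3) Large sieve [17].** Suppose that the points $\theta_l\in\mathbb T$ are $s$-separated and that $a$ ranges over $J$ consecutive integers. Then the matrix $(e^{2\pi\mathrm ia\theta_l})$ has squared norm at most $J+1/s$.

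**(F4) Weighted projection bound [18], [19].** Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb T$, and let $S$ be nonempty and open. The weight $w=(\mathsf M1_S)^{-1/2}$ has an absolute $A_2$ constant. Consequently, the projection $\mathsf P$ onto the frequencies in $[d]$ has norm at most an absolute constant $C_0\ge1$ on $L^2(w)$.

**(F5) Bonsall's theorem [20].** A Hankel operator $H$ on $\ell_2(\mathbb N)$ satisfies $\|H\|\le C\sup_{|z|<1}\|Hk_z\|$, where $k_z=\sqrt{1-|z|^2}\,(z^j)_{j\ge0}$.

**Lemma 5 (Moments).** *Put $\mathcal DY=\Delta\bar Y$ and $\Gamma_p=C(\sqrt{pm/n}\,\|x\|+p\|x\|_\infty)$. For integers $k,q\ge1$ and every row $i$,*
$$\mathbb E\|\mathcal D^kU\|_F^2\le r\,\Gamma_{2k}^{2k},\qquad\mathbb E\|(\mathcal D^kU)_{i,:}\|^{2q}\le\|U\|_{2,\infty}^{2q}\,\Gamma_{2qk}^{2qk}.$$

*Proof.* Each $A_a$ is a partial permutation matrix. Left multiplication by $X_j$ therefore increases $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ by at most the factor $\xi_j=|x_{a_j}|+\|x\|_1/n$. Here $\xi_j\le b:=2\|x\|_\infty$ and $m\,\mathbb E\xi_j^2\le v:=4m\|x\|^2/n$.

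Expand either moment as a sum over $(j_1,\dots,j_p)$, with $p=2k$ or $p=2qk$. A term in which some index occurs exactly once has mean zero. Every other term is bounded by $\prod_l\xi_{j_l}$ times $r$ or $\|U\|_{2,\infty}^{2q}$, respectively.

The sum of the expectations of these products is $p!$ times the coefficient of $t^p$ in $(\mathbb E[e^{t\xi_1}-t\xi_1])^m$. It is thus at most $p!\,t^{-p}e^{t^2v}$ for $0<t\le1/b$. Take $t=\min\{1/b,\sqrt{p/v}\}$. $\square$

**Lemma 6 (Sampling error).** *Let $m\ge\mu r\log n$ and $\delta=C\sqrt{\mu r\log n/m}$. Fix a symmetric $E$ and a matrix $Q$ with $d$ rows. With probability at least $1-n^{-12}$,*
$$\|\mathcal R_\Omega E\|\le\delta\|E\|_{\rho\rho},\qquad\|(\mathcal R_\Omega E)Q\|_\rho\le\delta\|E\|_{\rho\rho}\|Q\|_\rho .$$

*Proof.* Normalize $\|E\|_{\rho\rho}=\|Q\|_\rho=1$. By reversing rows and columns, it suffices to treat the part $N$ of $\mathcal R_\Omega E$ on the anti-diagonals $a<d$. Put $t_a=\mathrm{av}_a(E)$ for $a<d$, and $t_a=0$ otherwise. Then $|t_a|\le\rho^2$, and Cauchy–Schwarz gives
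$$\sum_{i\le a\le2i}|t_a|^2\le\frac1{i+1}\sum_{l\le2i}\|E_{l,:}\|^2\le2\rho^2 .$$
Summing over dyadic blocks gives $\sum_a|t_a|^2\le C\rho^2\log n$.

For unit vectors $u,v$, one of the two indices in each term of $u^TA_av$ is at least $a/2$. Hence $|u^TA_av|^2\le2\sum_{a/2\le i\le a}(|u_i|^2+|v_i|^2)$, and so
$$\sum_a|t_a|^2|u^TA_av|^2\le8\rho^2 .$$
For a fixed unit $v$, apply (F1) to $Nv$. The total variance is at most $C\mu r\log n/m$. The directional variance and the bound on each summand are at most $C\mu r/m$. Thus $\|Nv\|\le C\sqrt{\mu r\log n/m}$, with failure probability any prescribed inverse power of $n$.

Padded with zeros, $N$ is an infinite Hankel matrix. The first $d$ coordinates of $k_z$ depend on $z$ in a $\frac12$-Hölder way, with constant $Cd^{3/2}$. These truncated vectors therefore admit a net of any fixed mesh with $n^{O(1)}$ points. A union bound and (F5) give the bound on $\|N\|$, because the error from a small enough mesh is at most $\|N\|/2$.

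For one row of $NQ$, the total variance is at most $C\frac nm\rho^4\log n$. The directional variance is at most $\frac nm\rho^4$, and each summand has norm at most $2\frac nm\rho^3$. Apply (F1) and a union bound over the rows. $\square$

## Appendix B. Proof of Lemma 2

Put $\Lambda=\sqrt{m\log n}$ and write $\Delta=\mathcal H\nu$, with $\nu$ real. Call an event *likely* if its probability is at least $1-n^{-c}$. For complex $u$ and real $v$,
$$u^T\Delta u=\int_{\mathbb T}\overline{\hat\nu}\,\hat u^2,\qquad\widehat{\Delta v}=\mathsf P\big(\hat\nu\,\overline{\hat v}\big).\tag{10}$$

**Step 1: the size of the noise.** Hoeffding's inequality gives
$$\mathbb P\big(|\hat\nu(\theta)|>t\Lambda\big)\le4n^{-ct^2}.\tag{11}$$
Since $\|\hat\nu'\|_\infty\le2\pi n\|\hat\nu\|_\infty$, a union bound over a grid shows that $\lambda\le\|\hat\nu\|_\infty\le C_*\Lambda$ is likely.

For the lower bound, put $\psi_\theta(a)=x_a(w_a/d)\cos2\pi a\theta$ for $\theta\in\{l/n:1\le l<d\}$. Testing $\Delta$ on $d^{-1/2}(e^{2\pi\mathrm ij\theta})_j$ gives
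$$\lambda\ge\max_\theta\Big|\sum_j\big(\psi_\theta(a_j)-\mathbb E\psi_\theta(a_j)\big)\Big|.$$
For distinct $\theta,\theta'$ and uniform $a$, the variable $(\cos2\pi a\theta-\cos2\pi a\theta')^2$ has mean $1$ and is at most $4$. It is therefore at least $1/2$ with probability at least $1/8$. By (3), $|\psi_\theta(a)-\psi_{\theta'}(a)|\ge c$ with probability at least $1/16$.

Since $m\ge C\log n$, Chernoff's bound shows that the vectors $(\psi_\theta(a_j))_j$ are pairwise $c\sqrt m$-separated with probability at least $1/2$. Symmetrization and (F2) give $\mathbb E\lambda\ge c\Lambda-C\sqrt m$. McDiarmid's inequality gives $\mathbb P(|\lambda-\mathbb E\lambda|>t\Lambda)\le2n^{-ct^2}$. Hence $\mathbb E\lambda\le C\Lambda$, and it is likely that
$$c_*\Lambda\le\lambda\le\|\hat\nu\|_\infty\le C_*\Lambda.\tag{12}$$

**Step 2: the peaks of $\hat\nu$ are sparse.** Put $\beta=c_*/(4C_0)$ and $S=\{\theta:|\hat\nu(\theta)|>\beta\Lambda\}$. We claim that, for $L=n^b$ with a small constant $b>0$, the following two statements are likely:

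- (a) every arc of length $L/n$ meets $S$ in measure at most $C/n$;
- (b) no point of $S$ is within $L^2/n$ of $0$ or $1/2$.

Take $k$ points $\theta_l$ that are $1/n$-separated, and coefficients $\omega_l\in\{\pm1,\pm\mathrm i\}$. The variable $x_a\,\mathrm{Re}\sum_l\omega_le^{2\pi\mathrm ia\theta_l}$ is bounded by $Ck$. By (F3), its second moment is also at most $Ck$. Bernstein's inequality gives
$$\mathbb P(\theta_1,\dots,\theta_k\in S)\le4^k\exp\big(-c\min\{k\beta^2\log n,\beta\Lambda\}\big)\le n^{-3},$$
once the constant $k$ and the ratio $m/\log n$ are large enough.

Let $I$ be an arc of length $2L/n$. If $|S\cap I|\ge4k/n$, then the separated $k$-tuples in $S\cap I$ have measure at least $(2k/n)^k$. By Markov's inequality, this has probability at most $L^kn^{-3}$. For $b\le1/k$, a union bound over $n$ equally spaced arcs proves (a).

For (b), apply (11) with $t=\beta/2$ on a grid of spacing $c\beta/n$ in the two arcs. The grid has $CL^2$ points, so the union bound succeeds for small $b$. The derivative bound and (12) control the points in between.

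**Step 3: an extreme eigenvector has little mass on short intervals.** Steps 3 and 4 are deterministic given (12), (a) and (b). Let $v$ be a real unit eigenvector with eigenvalue $\lambda$ or $-\lambda$. The weight $w$ of (F4) is bounded and equals $1$ on $S$. By (10),
$$c_*\Lambda\|\hat v\|_{L^2(w)}\le C_0\|\hat\nu\hat v\|_{L^2(w)}\le C_0\big(\beta\Lambda\|\hat v\|_{L^2(w)}+C_*\Lambda\big).$$
Our choice of $\beta$ gives $\|\hat v\|_{L^2(w)}\le C$. With $T=\{\mathsf M1_S>L^{-2/3}\}$, it follows that $\int_{T^c}|\hat v|^2\le CL^{-1/3}$.

By (a), arcs longer than $L/n$ have $S$-density at most $C/L$, so only shorter arcs contribute to $T$. The weak $(1,1)$ maximal inequality and (a) then give $|T\cap I|\le CL^{2/3}/n$ for every arc $I$ of length at most $L/n$.

Let $g$ be supported on at most $\ell=\lfloor n/L\rfloor$ consecutive integers. Partition $\mathbb T$ into arcs with lengths between $L/(2n)$ and $L/n$, and take a maximizer of $|\hat g|$ in each. These points split into boundedly many $L/(2n)$-separated families. By (F3),
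$$\int_T|\hat g|^2\le\frac{CL^{2/3}}n\cdot\frac nL\|g\|^2=CL^{-1/3}\|g\|^2 .$$
Now take $g=v1_J$ for an interval $J$ of at most $\ell$ integers. Splitting $\|g\|^2=\int\hat v\,\overline{\hat g}$ over $T$ and $T^c$ yields
$$\|v1_J\|\le CL^{-1/6}.\tag{13}$$

**Step 4: both edges are nearly attained by vectors concentrated in frequency.** Set the first and last $\ell$ entries of $v$ to zero and normalize. Multiply by $\mathrm i$ if the eigenvalue is negative. By (13), the result $v'$ satisfies $v'^T\Delta v'\ge(1-CL^{-1/6})\lambda$.

Let $\chi(\theta)=(2\ell+1)^{-1/2}\sum_{|j|\le\ell}e^{2\pi\mathrm ij\theta}$, and define $u_\omega$ by $\hat u_\omega(\theta)=\chi(\theta-\omega)\hat v'(\theta)$. Each $u_\omega$ is supported in $[d]$. The function $\chi$ is real, with $\int\chi^2=1$ and $\int_{|\theta|>K_0/\ell}\chi^2\le C/K_0$. Let $I_\omega$ be the arc of radius $K_0/\ell$ around $\omega$. Then
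$$\int\|u_\omega\|^2d\omega=1,\qquad\int u_\omega^T\Delta u_\omega\,d\omega=v'^T\Delta v',\qquad\int\!\!\int_{I_\omega^c}|\hat u_\omega|^2\,d\theta\,d\omega\le\frac C{K_0}.$$
Apply Markov's inequality under the probability measure $\|u_\omega\|^2d\omega$, noting that $\mathrm{Re}\,u^T\Delta u\le\lambda$ for every unit $u$. We obtain a unit vector $u$ and an arc $I=I_\omega$ with
$$\mathrm{Re}\,u^T\Delta u\ge(1-CL^{-1/6})\lambda,\qquad\int_{I^c}|\hat u|^2\le C/K_0 .$$

By (10), $\lambda/2\le\beta\Lambda+C_*\Lambda\int_S|\hat u|^2$. Hence $\int_S|\hat u|^2\ge c_1:=c_*/(4C_*)$. Fix the constant $K_0$ so that $\int_{I^c}|\hat u|^2\le c_1/100$. Then $I$ meets $S$. By (b), $I$ contains neither $0$ nor $1/2$, so it is disjoint from $-I$.

Write $u=\alpha_++\mathrm i\alpha_-$ with $\alpha_\pm$ real. We have $2|\hat\alpha_\pm(\theta)|\ge|\hat u(\theta)|-|\hat u(-\theta)|$, so both $\hat\alpha_\pm$ have norm at least $0.4\sqrt{c_1}$ in $L^2(S\cap I)$. Moreover,
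$$\lambda-\mathrm{Re}\,u^T\Delta u=\alpha_+^T(\lambda-\Delta)\alpha_++\alpha_-^T(\lambda+\Delta)\alpha_-,$$
and both terms on the right are nonnegative. Normalize $\alpha_\pm$ to unit length. Since $|S\cap I|\le C/n$ by (a), this identity and Cauchy–Schwarz give
$$\pm\alpha_\pm^T\Delta\alpha_\pm\ge(1-CL^{-1/6})\lambda,\qquad\int|\hat\alpha_\pm|^4\ge cn.\tag{14}$$

**Step 5: the edges are nearly orthogonal to the signal.** On (12), we have $\|\Pi U\|_F\le(c_*\Lambda/2)^{-k}\|\mathcal D^kU\|_F$. By Lemma 5 and (3), the square of the right side has mean at most $r(Ck/\log n)^k$ for $k\le m$. For $k=\lfloor c\log n\rfloor$ with $c$ small, this is at most $re^{-2k}$. Hence $\|\Pi U\|\le n^{-c}$ is likely when $r$ is at most a small enough power of $n$.

Choose $\tau=n^{-c}$ larger than this bound and larger than $CL^{-1/6}$ in (14). Let $\mathcal G$ be the intersection of the likely events so far. Items 1, 2 and 4 hold on $\mathcal G$.

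**Step 6: the extreme eigenvalues are isolated.** The idea is that a near tie would make the expected norm grow too quickly when more samples are added. We treat $+\Delta$; the other sign is identical.

Put $s=\lceil\tau m\rceil$ and $\delta=c_2\sqrt s$, where the constant $c_2\le1$ is fixed below. For large $n$, (12) gives $10\tau\lambda\le\delta\le C\lambda/\sqrt{\log n}$. It suffices to bound the probability of
$$\mathcal B=\mathcal G\cap\{\lambda_2(\Delta)\ge\lambda-\delta\}.$$
Let $\Delta'$ be the sum of $s$ further independent copies of $X_1$, and let $\mathbb E'$ denote expectation over these copies. A sum of $m+s$ terms is $(m+s)/m$ times the average of its subsums with $m$ terms. Therefore
$$\mathbb E\|\Delta+\Delta'\|-\mathbb E\lambda\le\frac sm\mathbb E\lambda\le\frac{Cs\Lambda}m.\tag{15}$$
By Jensen's inequality, $\mathbb E'\|\Delta+\Delta'\|\ge\lambda$ for every $\Delta$.

On $\mathcal B$, choose a real unit vector $\alpha'\perp\alpha_+$ in the span of the top two eigenvectors. On the plane spanned by $\alpha_+$ and $\alpha'$, the form $\lambda-\Delta$ is nonnegative and has trace at most $2\delta$. Put $z=\alpha_++\mathrm i\alpha'$. The compression of $\Delta'$ to this plane has top eigenvalue $\frac12z^H\Delta'z+\frac12|z^T\Delta'z|$. Since $\Delta'$ is centered,
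$$\mathbb E'\|\Delta+\Delta'\|\ge\lambda-2\delta+\tfrac12\mathbb E'|z^T\Delta'z|.\tag{16}$$

By (14) and the triangle inequality in $L^4$,
$$\sum_a|z^TA_az|^2=\int|\hat z|^4\ge\int|\hat\alpha_+|^4\ge cn .$$
Also $|z^TA_az|\le2$. Hence $|z^TA_az|\ge c$ for at least $cn$ indices, and (3) gives $n^{-1}\sum_a|x_az^TA_az|\ge c$.

Every unit vector $y$ in the plane satisfies $\|(I-\Pi)y\|^2\le4\delta/\lambda$. Together with item 4, this gives $|z^TMz|/n\le\|U^Tz\|^2=o(1)$ as $n\to\infty$. A fresh copy $X$ of $X_1$ therefore satisfies $\mathbb E'|z^TXz|\ge c$.

Symmetrization, Khintchine's inequality and Cauchy–Schwarz now give $\mathbb E'|z^T\Delta'z|\ge c_3\sqrt s$, where $c_3\le1$ does not depend on $c_2$. Take $c_2=c_3/6$. The right side of (16) is then at least $\lambda+\delta$. Comparing with (15),
$$\mathbb P(\mathcal B)\le\frac{Cs\Lambda}{m\delta}\le C\sqrt{\frac{\log n}m}+C\sqrt{\tau\log n}.$$
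This proves item 3. $\square$

## Appendix C. Proof of Lemma 3

Let $m=|\Omega_0|$, $N=\mathcal R_{\Omega_0}M$ and $\mathcal NY=N\bar Y$. Put $\beta=C\sigma_1\sqrt{\mu r\log n/m}$ with $C$ large. We claim that, with probability at least $1-n^{-10}$,
$$\|N\|\le\beta/e,\qquad\|\mathcal N^kU\|_\rho\le\beta^k\quad\text{for all }k\ge1.\tag{17}$$
The first bound follows from Lemma 6, because $\|M\|_{\rho\rho}\le\sigma_1$. It implies the second for $k>\log n$, because $\rho\ge n^{-1/2}$.

For $k\le\log n$, take $q=\lceil(\log n)/k\rceil$, so that $p=2qk$ lies between $2\log n$ and $4\log n$. The first and last rows of $M$ contain all entries of $x$. Hence $\|x\|^2\le2\rho^2\sigma_1^2$, and also $\|x\|_\infty\le\rho^2\sigma_1$. We may therefore assume $\frac nm\Gamma_p\le e^{-7}\beta$. By Lemma 5 and Markov's inequality, a given row of $\mathcal N^kU$ has norm above $\rho\beta^k$ with probability at most $e^{-7p}\le n^{-14}$. A union bound proves (17).

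The sample size ensures $\beta\le\epsilon\sigma_r/32$. By Weyl's inequality, $\Sigma_0\succeq\sigma_rI/2$, $\|M^0\|\ge0.9\sigma_1$, and $\|D\|\le\|M^0-M\|\le2\beta$.

From $(M+N)\bar U_0=U_0\Sigma_0$ we get $U_0=UQ+(\mathcal NU_0)\Sigma_0^{-1}$, where $\|Q\|\le2$. Iterating this identity gives
$$(U_0-UQ)\Sigma_0=\sum_{k\ge1}\mathcal N^k(UQ)\,\Sigma_0^{1-k}.$$
By (17), the right side has $\rho$-norm at most $4\beta$. Hence $\|P_\perp U_0\Sigma_0\|_\rho\le8\beta$. Since $F=P_\perp U_0\Sigma_0U_0^T\bar U$ and $Y=P_\perp U_0\Sigma_0^{1/2}$, (6) follows. $\square$

## Appendix D. Proof of Lemma 4

Rescale so that $\sigma_r=1$. Then $\eta\kappa\le1/10$ and $\gamma=1-\eta/4$. The constants below do not depend on $\epsilon$.

Put $N_k=\mathcal R_{\Omega_{k+1}}E_k$, and apply Lemma 6 conditionally on the earlier batches. With probability at least $1-Kn^{-10}$, for every $k<K$,
$$\|N_k\bar Q\|_\rho\le\epsilon\kappa^{-1/2}\|E_k\|_{\rho\rho}\|Q\|_\rho\qquad\text{for }Q\in\{U,\ Z_k,\ Y_kB_k^H\}.\tag{18}$$
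We argue by induction on this event. Assume (7) for all $k<t$. For these $k$, (5) gives $\|E_k\|_{\rho\rho}\le4\epsilon_k$. The increment $V_k=Z_{k+1}-Z_k=-\eta(E_k+N_k)\bar Z_k$ then satisfies $\|V_k\|_\rho\le C\eta\sqrt\kappa\,\epsilon_k$.

**Step 1: balance.** Since $E_k+N_k$ is symmetric, $Z_k^HV_k+V_k^HZ_k$ is real. For $k\le t$, the imaginary part of $Z_k^HZ_k$ therefore has norm at most $\sum_{j<k}\|V_j\|^2\le C\epsilon^2$. Also $\|Y_k\|\le C\epsilon$ for $k\le t$, and $Z_k^HZ_k=B_k^HB_k+Y_k^HY_k$. Hence
$$\Xi_k:=B_k^HB_k-B_k^T\bar B_k\quad\text{satisfies}\quad\|\Xi_k\|\le C\epsilon^2\qquad(k\le t).$$

We have $(\Sigma+D_t)^H(\Sigma+D_t)=G_t^2+\bar B_t\Xi_tB_t^T$. Test this on a unit eigenvector $y$ of $G_t$ with eigenvalue $g$. It gives $\big|\|(\Sigma+D_t)y\|^2-g^2\big|\le C\epsilon^2g$, and so $\big|\|(\Sigma+D_t)y\|-g\big|\le C\epsilon^2$.

The bound on $D_t$ in (7) thus implies the bounds on $G_t$. Since $Y_t=F_tB_t^{-T}$, the bound on $F_t$ then implies the bound on $Y_t$. It remains to bound $D_t$ and $F_t$, which for $t=0$ is done by (6).

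**Step 2: the error recursions.** Fix $k<t$ and omit this index. The matrix $J=B^{-T}B^H$ satisfies $JJ^H=I+B^{-T}\Xi\bar B^{-1}$, so $\|J\|\le2$. Since $YB^H=FJ$, we get $\|YB^H\|_\rho\le2\epsilon_k$ and $\|YZ^H\|_\rho\le3\epsilon_k$.

By (5), $E\bar U=UD+F$. In one step this matrix changes by
$$VB^T+U(U^HVB^T)^T+YV^T\bar U+VV^T\bar U .$$
Here $YV^T\bar U=-\eta YZ^H(E+N)\bar U$, so the last two terms have $\rho$-norm $O(\eta\epsilon_k^2)$. Furthermore,
$$VB^T=-\eta(UD+F+N\bar U)G-\eta(E+N)\overline{YB^H},$$
and the last term here is also $O(\eta\epsilon_k^2)$. Apply $P_\perp$ and $U^H$, and write $N'=U^HN\bar U$. We obtain
$$F_{k+1}=F(I-\eta G)-\eta P_\perp N\bar UG+O(\eta\epsilon_k^2),\tag{19}$$
$$D_{k+1}=(I-\eta G)^TD(I-\eta G)-\eta^2G^TDG-\eta(N'G+G^TN')+O(\eta\epsilon_k^2).\tag{20}$$

**Step 3: summing the errors.** Fix a unit vector $y_t\in\mathbb C^r$. For $k<t$, define backwards
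$$y_k=\gamma^{-1}(I-\eta G_k)y_{k+1},\qquad g_k=y_{k+1}^HG_ky_{k+1}.$$
By (7), $\|y_{k+1}\|^2\le2g_k$ and $\|G_ky_{k+1}\|^2\le\frac32\kappa g_k$. Hence
$$\|(I-\eta G_k)y_{k+1}\|^2\le\|y_{k+1}\|^2-\tfrac32\eta g_k\le\gamma^2\|y_{k+1}\|^2-\tfrac12\eta g_k .$$
It follows that $\|y_k\|^2\le\|y_{k+1}\|^2-\eta g_k/2$, and therefore that $\|y_k\|\le\|y_{k+1}\|-\eta\sqrt{g_k}/6$. Summing over $k$ gives
$$\|y_k\|\le1,\qquad\sum_{k<t}\eta g_k\le2,\qquad\sum_{k<t}\eta\sqrt{g_k}\le6 .$$

Multiply (19) on the right by $\gamma^{-k-1}y_{k+1}$ and telescope. By (18),
$$\gamma^{-t}\|F_ty_t\|_\rho\le\frac\epsilon4+C\epsilon^2\sum_{k<t}\eta\big(\kappa^{-1/2}\|G_ky_{k+1}\|+\|y_{k+1}\|\big)\le\frac\epsilon4+C\epsilon^2 .$$
Likewise, evaluate the bilinear form (20) at $y_{k+1}$. Its leading term is $\gamma^2y_k^TD_ky_k$, so
$$\gamma^{-t}|y_t^TD_ty_t|\le\frac\epsilon4+\frac{3\eta\kappa\epsilon}{2\gamma}\sum_{k<t}\eta g_k+C\epsilon^2\le\frac\epsilon4+\frac\epsilon3+C\epsilon^2 .$$
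Both right sides are below $\epsilon$ when $\epsilon$ is small. Finally, $\|F_t\|_\rho=\sup_{\|y\|=1}\|F_ty\|_\rho$, and $\|D_t\|=\sup_{\|y\|=1}|y^TD_ty|$ by the Takagi factorization. This completes the induction. $\square$

## References

[1] J. Li, W. Cui, and X. Zhang, "Projected gradient descent for spectral compressed sensing via symmetric Hankel factorization," arXiv:2403.09031, 2024.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] J.-F. Cai, T. Wang, and K. Wei, "Spectral compressed sensing via projected gradient descent," *SIAM J. Optim.*, vol. 28, 2018.

[4] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[5] H. Cai, L. Huang, X. Lu, and J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," arXiv:2406.07409, 2024.

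[6] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[7] D. Stöger and Y. Zhu, "Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity," arXiv:2408.13276, 2024.

[8] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048, 2026.

[9] N. Razin and N. Cohen, "Implicit regularization in deep learning may not be explainable by norms," in *NeurIPS*, 2020.

[10] M. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

[11] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[12] P. Jain and P. Netrapalli, "Fast exact matrix completion with finite samples," in *COLT*, 2015.

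[13] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," in *NeurIPS*, 2018.

[14] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood polynomials exist," *Ann. of Math.*, vol. 192, 2020.

[15] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, vol. 334, 2002.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021, ch. 6.

[17] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, 1978.

[18] R. R. Coifman and R. Rochberg, "Another characterization of BMO," *Proc. Amer. Math. Soc.*, vol. 79, 1980.

[19] R. Hunt, B. Muckenhoupt, and R. Wheeden, "Weighted norm inequalities for the conjugate function and Hilbert transform," *Trans. Amer. Math. Soc.*, vol. 176, 1973.

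[20] F. F. Bonsall, "Boundedness of Hankel matrices," *J. London Math. Soc.*, vol. 29, 1984.
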